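\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amssymb,amsmath,mathrsfs}
\usepackage[totalwidth=437pt, totalheight=664pt]{geometry}
\numberwithin{equation}{section}

\newcommand{\mal}{\stackrel{\mbox{\tiny$\bullet$}}{}}
\newcommand{\rr}{\mathbb R}
\newcommand{\E}{\mathscr E}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\HH}{\mathscr H}
\newcommand{\U}{\mathscr U}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\renewcommand{\rho}{\varrho}

\newtheorem{satz}{Theorem}[section]
\newtheorem{lemma}[satz]{Lemma}
\newtheorem{prop}[satz]{Proposition}
\newtheorem{xdefinition}[satz]{Definition}
\newenvironment{definition}{\begin{xdefinition}\rm}{\end{xdefinition}}
\newtheorem{xassumption}[satz]{Assumption}
\newenvironment{assumption}{\begin{xassumption}\rm}{\end{xassumption}}
\newenvironment{bemm}{\noindent{\bf Remarks.}}{}
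\newcommand{\bpf}{\noindent{\sc Proof.}\ }
\newcommand{\ep}{\hfill$\square$\medskip}

\begin{document}
\title{Utility maximization beyond the explosion time:\\
freezing and ruin for continuous asset prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For power utility with relative risk aversion $p<1$, the maximal expected utility in a stochastic factor model can be infinite. We study such problems as limits of well-posed ones, whose relative risk aversions stay in a fixed compact subset of $(0,\infty)$. Asset prices are continuous. Suppose that the returns have independent increments given an arbitrary factor process, and that the integrated squared Sharpe ratio has a regular conditional tail. Then all approximations with dominated marginal utilities select the same strategy. It is the myopic one with $p$ replaced by $\max\{p,1/(1+2\theta_t)\}$, where $\theta_t$ is the exponential decay rate of that tail. This follows from a freezing theorem for general utility functions, in which the tail condition cannot be weakened. If the factors are instead Brownian and nondegenerately correlated with the returns, an infinite value forces the optimal terminal wealths to converge to zero in probability.\\

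Key words: utility maximization, conditionally independent increments, moment explosion, nirvana solutions, stability
\end{abstract}

\section{Introduction}

The investment problem of Merton \cite{merton.71} need not be well posed. If the investor has power utility with relative risk aversion $p<1$ and the Sharpe ratio is random and unbounded, her maximal expected utility may be infinite once the horizon exceeds some \emph{explosion time}. Kim and Omberg \cite{kim.omberg.96}, who met this effect for a mean-reverting Sharpe ratio, speak of \emph{nirvana solutions}. It also occurs in the Heston model (cf.\ \cite{korn.kraft.04,kmk.affine}) and in models for pairs trading (cf.\ \cite{angoshtari.16}). These studies locate the boundary between finite and infinite values. On the far side of it, expected utility no longer singles out a strategy.

A natural candidate is available if the returns have independent increments conditionally on a factor process. Kallsen and Muhle-Karbe \cite{kmk} showed that the myopic strategy then maximizes the \emph{conditional} expected utility, whether or not the unconditional one is finite. Their assumptions have recently been simplified in \cite{cerny.ruf.26}. They also gave an example in which the value stays bounded up to the explosion time and then jumps to infinity, while their strategy does not change at all. Other instabilities with respect to the horizon are studied in \cite{larsen.yu.12}.

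To test this candidate, consider an investor whose utility function resembles a power over a wide range of wealth but eventually saturates. She has a unique optimal strategy, and we ask for its limit as the range grows. The stability theorems of \cite{jouini.napp.04,larsen.09,kardaras.zitkovic.11} answer this question under integrability conditions which make the limiting value finite. We are not aware of a published result that identifies the limit in a stochastic factor model with infinite value.

We do so here for continuous asset prices, and for utility functions whose relative risk aversion lies between two fixed positive constants. Let $\lambda$ be the Sharpe ratio, and put
$$\theta_t=\sup\Big\{s\ge0: E\Big(e^{s\int_t^T|\lambda_u|^2du}\,\Big|\,\F_t\Big)<\infty\Big\},\qquad p^*_t=\frac1{1+2\theta_t}.$$
The first three of the following results concern conditionally independent increments. The factor process may jump and need not be Markovian.
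\begin{enumerate}
\item Suppose that the conditional law of $\int_t^T|\lambda_u|^2du$ has a regular tail, a condition on the logarithmic scale only (Definition \ref{d:tail}). Then \emph{every} investor who values access to the market highly enough acts at time $t$ with relative risk aversion close to $p^*_t$. Her own preferences drop out (Theorem \ref{t:freeze}).
\item Under this tail condition, the optimal strategies converge for all dominated approximations of power utility. The limit is the myopic strategy for risk aversion $p\vee p^*_t$ (Theorem \ref{t:power}). It departs from the strategy of \cite{kmk} where $p^*_t>p$, and it can depend on the horizon. For the lognormal Sharpe ratios of Section \ref{s:ex} it is the growth-optimal portfolio, whatever the value of $p<1$.
\item The tail condition is necessary for the first result at time $0$ (Theorem \ref{t:sharp}).
\item Independence is essential. If the factors are Brownian and nondegenerately correlated with the returns, an infinite value forces the optimal terminal wealths to tend to zero in probability (Theorem \ref{t:ruin}). This applies to the Kim--Omberg and Heston models with any nonzero correlation.
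\end{enumerate}
Unlike \cite{kmk}, we do not allow for jumps in the asset prices. Utility functions with a hard cap are not covered either.

The proofs combine the conditioning argument of \cite{kmk} with the second-order duality of Kramkov and S\^\i rbu \cite{kramkov.sirbu.06}. As in turnpike theory (cf.\ \cite{dybvig.al.99,guasoni.al.14}), we work under the measure that weights scenarios by their importance for the investor. There, however, the limiting risk aversion is inherited from the utility function, whereas here it is set by the market. A related constant leverage is optimal for reaching a goal under discounting in the Black--Scholes model (cf.\ \cite{browne.99}). Loosely speaking, remote satiation plays the role of the goal and $\theta_t$ that of the discount rate. The word \emph{freezing} is borrowed from statistical mechanics (cf.\ \cite{derrida.spohn.88}).

Section \ref{s:setup} introduces the model. The main results are proved in Section \ref{s:main} and applied in Section \ref{s:ex}. The appendix establishes the properties of the indirect risk aversion on which they rest. Our notation follows \cite{js.03}. In particular, $\varphi\mal X$ is a stochastic integral and $\E(X)$ a stochastic exponential. We abbreviate $E_t=E(\,\cdot\,|\F_t)$.

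\section{Setup}\label{s:setup}

Fix $T\in(0,\infty)$ and a complete probability space $(\Omega,\F,P)$. The information on the factors is a filtration $\mathbf H=(\HH_t)_{t\in[0,T]}$ which satisfies the usual conditions, with $\HH_0$ trivial. Let $W^0$ be an $\rr^d$-valued standard Brownian motion independent of $\HH_T$, and set
$$\F_t=\HH_t\vee\sigma(W^0_s:s\le t),\qquad \G_t=\HH_T\vee\sigma(W^0_s:s\le t).$$
By independence, these filtrations $\mathbf F$ and $\mathbf G$ are right-continuous. The investor observes $\mathbf F$. The discounted asset prices are $S^i=S^i_0\E(X^i)$, $i=1,\dots,d$, where
$$dX_t=\sigma_t(\lambda_tdt+dW_t).$$
Here $W$ is an $\rr^d$-valued $\mathbf F$-Brownian motion. The invertible matrix $\sigma$ and the vector $\lambda$ are $\mathbf H$-predictable with $\int_0^T(|\sigma_t|^2+|\lambda_t|^2)dt<\infty$. We write $\Lambda=\int_0^\cdot|\lambda_t|^2dt$. One of the following two assumptions is always in force.

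\begin{assumption}\label{a:ind}
(Independent factors) We have $W=W^0$.
\end{assumption}

\begin{assumption}\label{a:cor}
(Correlated factors) The filtration $\mathbf H$ is generated by an $\rr^{d'}$-valued Brownian motion $B$, and $W=\rho\mal B+\bar\rho\mal W^0$ for $\mathbf H$-predictable matrices such that $\rho\rho^\top+\bar\rho\bar\rho^\top$ is the identity. There is a constant $c>0$ with $|\rho x|\ge c|x|$ for all $x\in\rr^{d'}$. Moreover, $S$ admits an equivalent local martingale measure.
\end{assumption}

Under Assumption \ref{a:ind}, $W$ is a $\mathbf G$-Brownian motion and $X$ has $\G_0$-conditionally independent increments as in \cite{kmk}. Conditioning on $\G_0$ shows that $\E(-\lambda\mal W)_T$ is the density of an equivalent local martingale measure.

A strictly positive \emph{wealth process} has the form $V=v\E(\pi\mal X)$, where $\pi$ holds the fractions of wealth invested in the assets. We call $\eta=\sigma^\top\pi$ its \emph{exposure} and
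$$\frac{V_T}{V_t}=\exp\Big(\int_t^T\eta_s^\top dW_s+\int_t^T\big(\eta_s^\top\lambda_s-\tfrac12|\eta_s|^2\big)ds\Big)$$
its \emph{growth factor} on $[t,T]$. Martingale and supermartingale properties on $[t,T]$ are understood conditionally on $\F_t$.

A strictly positive c\`adl\`ag supermartingale $Z$ on $[t,T]$ is a \emph{deflator} if $ZV$ is a supermartingale for all wealth processes $V$. Write the stochastic logarithm of $Z$ as $\zeta\mal W+N^\perp-D$, with a local martingale $N^\perp$ orthogonal to $W$ and an increasing predictable process $D$. Then the stochastic logarithm of $ZV$ has drift $\eta^\top(\lambda+\zeta)ds-dD$. Since $\eta$ is arbitrary, $Z$ is a deflator if and only if
\begin{equation}\label{e:defl}
d[\log Z,W]_s=-\lambda_sds.
\end{equation}
If in addition some $ZV$ is a martingale, then $D=0$, so that $Z$ is a local martingale.

\subsection*{Utility functions}
Fix constants $0<c_1\le c_2<\infty$. Let $\U$ be the set of all $C^2$-functions $U:(0,\infty)\to\rr$ with $U'>0$ and
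$$c_1\le R_U(x):=-\frac{xU''(x)}{U'(x)}\le c_2,\qquad x>0,$$
whose value function $w(v)=\sup E(U(V_T))$ is finite. The supremum extends over all nonnegative wealth processes with $V_0=v$. Finiteness is automatic if $U$ is bounded from above. Note that $U'(yx)/U'(x)$ lies between $y^{-c_1}$ and $y^{-c_2}$.

An \emph{optimal pair} on $[t,T]$ consists of a strictly positive wealth process $V$ and a deflator $Z$ such that $Z_T=U'(V_T)$ and $ZV$ is a martingale. Every $U\in\U$ satisfies the Inada conditions and has asymptotic elasticity less than one (cf.\ \cite[Lemma 3]{kramkov.sirbu.06}). By \cite[Theorem 2.2]{kramkov.schachermayer.99}, there is therefore a unique optimal wealth process $V$ for each $v>0$, and it belongs to an optimal pair $(V,Z)$ on $[0,T]$ with $Z_0=w'(v)$. We define
$$\frac{dQ}{dP}=\frac{V_TZ_T}{vZ_0},\qquad L_t=\frac{Z_t}{U'(V_t)}.$$
Thus $L_t$ is the factor by which access to the market multiplies marginal utility. For power utility it is known as the opportunity process.

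The next result provides the relative risk aversion of the indirect utility along the optimal wealth process. It is proved in the appendix.

\begin{prop}\label{p:R}
For $U\in\U$ and $v>0$ there is an adapted c\`adl\`ag process $R$ with values in $[c_1,c_2]$ and the following properties.
\begin{enumerate}
\item $R_0=-vw''(v)/w'(v)$.
\item The process $r=1/R$ satisfies, for all $t\in[0,T]$, $\kappa\in\rr$ and stopping times $t\le\tau\le T$,
\begin{equation}\label{e:back}
(r_t-\kappa)^2\le\frac{c_2}{c_1}E_Q\big((r_\tau-\kappa)^2\,\big|\,\F_t\big).
\end{equation}
\item $d[\log Z,W^0]=-R\,d[\log V,W^0]$.
\end{enumerate}
\end{prop}

Under Assumption \ref{a:ind}, Statement 3 and \eqref{e:defl} show that the optimal exposure is
\begin{equation}\label{e:feedback}
\eta=r\lambda\qquad dP\otimes dt\mbox{-a.e.}
\end{equation}
In smooth Markovian models this is the feedback formula of \cite{merton.73} without a hedging term.

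\subsection*{The critical risk aversion}

\begin{definition}\label{d:tail}
For a probability measure $\mu$ on $\rr_+$, let $\theta(\mu)=\sup\{s\ge0:\int e^{sx}\mu(dx)<\infty\}$. We say that $\mu$ has a \emph{regular tail} if $\theta(\mu)<\infty$ and
$$\liminf_{k\to\infty}\frac1k\log\mu\big([k,(1+\epsilon)k]\big)\ge-\theta(\mu)\qquad\mbox{for all }\epsilon>0.$$
\end{definition}

This holds if $k^{-1}\log\mu((k,\infty))$ converges to a limit in $(-\infty,0)$, which then equals $-\theta(\mu)$. It fails, for instance, for measures concentrated on the powers of two.

Let $\mu_t$ be the conditional law of $\Lambda_T-\Lambda_t$ given $\HH_t$, or equivalently given $\F_t$. Put
$$\theta_t=\theta(\mu_t),\qquad p^*_t=\frac1{1+2\theta_t}\in[0,1],\qquad\alpha(q)=\frac{1-q}{2q}.$$
Then $\alpha(p^*_t)=\theta_t$ whenever $\theta_t<\infty$. A conditional expectation that is finite at time $t$ is a.s.\ finite at any later time, so $\theta_t$ increases with $t$. Hence its left limit along the rationals is predictable and agrees a.s.\ with $\theta_t$ for all but countably many $t$. We use this version in integrals.

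\section{Optimal portfolios}\label{s:main}

Our first result involves no limiting utility function. The only requirement on the investors is that the marginal value of trading becomes large.

\begin{satz}\label{t:freeze}
Suppose Assumption \ref{a:ind} holds and fix $t\in[0,T]$. Let $U_n\in\U$ and $v_n>0$ be arbitrary, with corresponding processes $R^n$ and $L^n$. Then
$$R^n_t\to p^*_t\qquad\mbox{a.s.\ on }\{\mu_t\mbox{ has a regular tail and }L^n_t\to\infty\}.$$
\end{satz}

\bpf We show that, with high conditional $Q$-probability, $r$ comes close to $1/p^*_t$ at some time after $t$. Inequality \eqref{e:back} then carries this information back to time $t$. The index $n$ is dropped where possible. Set
$$A=\Lambda_T-\Lambda_t,\qquad G=V_T/V_t,\qquad m(y)=U'(V_ty)/Z_t.$$
The function $m$ is continuous, decreasing and $\F_t$-measurable, and $m(1)=1/L_t$. For any growth factor $G'$ on $[t,T]$ and any $F\in\F_T$,
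\begin{equation}\label{e:foc}
E_t(m(G)G')\le1,\qquad Q(F|\F_t)=E_t(Gm(G)1_F).
\end{equation}

\emph{Step 1}: We derive a bound on $m$ that does not involve $U$. Given $\G_t$, the variable $\xi=\int_t^T\lambda_s^\top dW_s$ has law $N(0,A)$. For $\ell>0$, the exposure $\ell\lambda$ has the growth factor
$$G^{(\ell)}=\exp\big(\ell\xi+(\ell-\ell^2/2)A\big).$$
The ratio $G^{(\ell)}/G^{(1)}=\exp((\ell-1)\xi-(\ell-1)^2A/2)$ is the density of a probability measure $P^{(\ell)}\sim P$ that agrees with $P$ on $\G_t$. Under $P^{(\ell)}$, the conditional law of $\xi$ is $N((\ell-1)A,A)$. For any growth factor $G'$, the ratio $G'/G^{(1)}$ is the terminal value of a positive $\mathbf G$-local martingale that starts at $1$ at time $t$. Hence
\begin{equation}\label{e:num}
E_{P^{(\ell)}}\big(G'/G^{(\ell)}\,\big|\,\G_t\big)=E\big(G'/G^{(1)}\,\big|\,\G_t\big)\le1.
\end{equation}
By the inequalities of Markov and Chebyshev, the event
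$$\{G\le4G^{(\ell)}\}\cap\{|\xi-(\ell-1)A|\le2\sqrt A\}$$
has $P^{(\ell)}$-probability at least $1/2$ given $\G_t$. On this event,
$$G\le4\exp\big(\ell^2A/2+2\ell\sqrt A\big),\qquad G^{(1)}\ge\exp\big((\ell-1/2)A-2\sqrt A\big).$$
Since $E_{P^{(\ell)}}(m(G)G^{(1)}|\F_t)=E_t(m(G)G^{(\ell)})\le1$, we obtain
\begin{equation}\label{e:A}
\int m\big(4e^{\ell^2x/2+2\ell\sqrt x}\big)\,e^{(\ell-1/2)x-2\sqrt x}\,\mu_t(dx)\le2.
\end{equation}
Outside one null set this holds for all rational $\ell>0$, and then for all $\ell>0$ by Fatou's lemma.

\emph{Step 2}: Next we bound $Q$-probabilities. For $q\in(0,2)$ define
$$f_q(x)=\alpha(q)-\frac{q(2-q)}4\Big(x-\frac1q\Big)^2.$$
Let $\psi=((2-q)r_-+1)/2$ and let $\widetilde G$ be the growth factor of the exposure $\psi\lambda$. We have $(2-q)r_--\psi=\psi-1$ and
$$(2-q)\big(r_--\tfrac12r_-^2\big)-\big(\psi-\tfrac12\psi^2\big)+\tfrac12(\psi-1)^2=f_q(r_-).$$
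Together with \eqref{e:feedback}, this gives
$$\frac{G^{2-q}}{\widetilde G}=\E\big(1_{(t,T]}(\psi-1)\lambda\mal W\big)_T\exp\Big(\int_t^Tf_q(r_s)d\Lambda_s\Big).$$
The stochastic exponential has expectation at most $1$ given $\G_t$. By \eqref{e:foc} and the Cauchy--Schwarz inequality,
$$Q(F|\F_t)^2\le E_t\big(m(G)\widetilde G\big)\,E_t\big(G^2m(G)1_F/\widetilde G\big)\le E_t\big(G^qm(G)1_F\,G^{2-q}/\widetilde G\big).$$
For any $\G_t$-measurable $\chi$ with values in $[0,\infty]$, it follows that
\begin{equation}\label{e:B}
G^qm(G)\exp\Big(\int_t^Tf_q(r_s)d\Lambda_s\Big)\le\chi\ \mbox{ on }F
\quad\Longrightarrow\quad Q(F|\F_t)^2\le E_t(\chi).
\end{equation}

\emph{Step 3}: Let $O\subset(0,\infty)$ be a bounded open interval with midpoint $\kappa$ and length $|O|$, and let $y\ge1$. Put
$$F_O=\{r_s\notin O\mbox{ for all }s\in[t,T]\},\qquad\bar f=\sup_{x\notin O}f_q(x),\qquad C_q(y)=\sup_{z\ge y}z^qm(z).$$
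By \eqref{e:foc} with $G'=1$, we have $Q(G<1/y|\F_t)\le1/y$. Moreover,
$$Q(1/y\le G\le y|\F_t)\le ym(1/y)\le y^{1+c_2}/L_t.$$
Applying \eqref{e:B} to $F_O\cap\{G>y\}$ and $\chi=C_q(y)e^{\bar fA}$, we arrive at
\begin{equation}\label{e:C}
Q(F_O|\F_t)\le\frac1y+\frac{y^{1+c_2}}{L_t}+\Big(C_q(y)\int e^{\bar fx}\mu_t(dx)\Big)^{1/2}.
\end{equation}
Let $\tau=\inf\{s\ge t:r_s\in O\}\wedge T$. Outside $F_O$, right-continuity gives $|r_\tau-\kappa|\le|O|$. Thus \eqref{e:back} yields
\begin{equation}\label{e:D}
(r_t-\kappa)^2\le\frac{c_2}{c_1}\Big(|O|^2+(\kappa+1/c_1)^2Q(F_O|\F_t)\Big).
\end{equation}

\emph{Step 4}: Outside one null set, \eqref{e:A}, \eqref{e:C} and \eqref{e:D} hold for all $n$, all rational $q,y$ and all $O$ with rational endpoints. Fix $\omega$ outside this set such that $\mu_t$ has a regular tail and $L^n_t\to\infty$. Let $\ell=1+2\theta_t=1/p^*_t$. We claim that
\begin{equation}\label{e:unif}
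\lim_{y\to\infty}\sup_nC^n_q(y)=0\qquad\mbox{for }0<q<p^*_t.
\end{equation}
Choose $\epsilon>0$ with $q\ell(1+\epsilon)<1$, and put
$$y(k)=4\exp\big(\ell^2(1+\epsilon)k/2+2\ell\sqrt{(1+\epsilon)k}\big).$$
Restrict the integral in \eqref{e:A} to $[k,(1+\epsilon)k]$. Since $\theta_t-\ell+1/2=-\ell/2$, regularity of the tail gives $m(y(k))\le\exp(-\ell k/2+o(k))$, where the error term does not depend on $n$. Hence
$$y(k)^qm(y(k))\le\exp\big((q\ell(1+\epsilon)-1)\ell k/2+o(k)\big).$$
As $y(k)$ increases continuously to infinity, \eqref{e:unif} follows.

Now choose $O\ni\ell$ with rational endpoints. For $q=p^*_t$, the parabola $f_q$ attains its maximum $\theta_t$ only at $\ell$, so $\bar f<\theta_t$. By continuity, $\bar f<\theta_t$ also holds for some rational $q<p^*_t$. For this $q$ the integral in \eqref{e:C} is finite. Letting first $n\to\infty$ and then $y\to\infty$, we get $Q^n(F^n_O|\F_t)\to0$. By \eqref{e:D},
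$$\limsup_{n\to\infty}|r^n_t-\ell|\le\big(1+\sqrt{c_2/c_1}\big)|O|.$$
Since $O$ can be arbitrarily short, the proof is complete. \ep

We turn to power utility $x^{1-p}/(1-p)$ with $p\in(0,1)$. In the notation of the preceding proof, the myopic growth factor $\widehat G=G^{(1/p)}$ satisfies $\widehat G^{-p}=e^{\alpha(p)A}/G^{(1)}$. Under Assumption \ref{a:ind}, inequality \eqref{e:num} therefore gives
\begin{equation}\label{e:kmk}
E_t\big(\widehat G^{-p}G'\big)\le E_t\big(e^{\alpha(p)A}\big)=E_t\big(\widehat G^{1-p}\big)
\end{equation}
for all growth factors $G'$. This is the continuous case of \cite[Theorem 3.1]{kmk}. The value at time $t$ is infinite precisely on
$$\Omega_t=\Big\{\int e^{\alpha(p)x}\mu_t(dx)=\infty\Big\}.$$
We have $p^*_t\ge p$ on $\Omega_t$ and $p^*_t\le p$ on its complement.

\begin{satz}\label{t:power}
Suppose Assumption \ref{a:ind} holds, and let $p\in(0,1)$ and $v>0$. Assume that, for almost every $t$, the law $\mu_t$ has a regular tail a.s.\ on $\Omega_t$. Let $U_n\in\U$ satisfy
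$$U_n'(x)\to x^{-p}\quad\mbox{and}\quad U_n'(x)\le Cx^{-p}\qquad\mbox{for all }x>0,$$
with some constant $C\ge1$. Define
\begin{equation}\label{e:limit}
\pi_t=\frac{(\sigma_t^\top)^{-1}\lambda_t}{p\vee p^*_t}.
\end{equation}
Then the optimal fractions $\pi^n$ and wealth processes $V^n$ for $U_n$ and $v$ satisfy
$$\int_0^T|\sigma_t^\top(\pi^n_t-\pi_t)|^2dt\to0,\qquad\sup_{t\le T}\big|V^n_t-v\E(\pi\mal X)_t\big|\to0$$
in probability.
\end{satz}

\bpf All limits of random variables in this proof are in probability. By monotonicity of $U_n'$, the functions $h_n(x)=x^pU_n'(x)$ converge to $1$ locally uniformly on $(0,\infty)$. By \eqref{e:feedback} we have $|\eta^n|\le|\lambda|/c_1$. Hence $(\log V^n_t)_n$ is bounded in probability, and $h_n(V^n_t)\to1$ for each $t$.

\emph{Step 1}: We first consider $\Omega_t$ for fixed $t$. For any growth factor $G'$ on $[t,T]$, H\"older's inequality yields
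\begin{equation}\label{e:holder}
E_t\big((G')^{1-p}h_n(V^n_T)\big)=E_t\big((Z^n_TG')^{1-p}(Z^n_TV^n_T)^p\big)\le(V^n_t)^pZ^n_t=h_n(V^n_t)L^n_t.
\end{equation}
For $G'=\widehat G$ and any $k>0$, the left-hand side is at least $E_t((\widehat G^{1-p}\wedge k)(h_n(V^n_T)\wedge1))$, which converges to $E_t(\widehat G^{1-p}\wedge k)$. Letting $k\to\infty$ and using \eqref{e:kmk}, we see that $L^n_t\to\infty$ on $\Omega_t$. This did not require any condition on the tail. Applying Theorem \ref{t:freeze} along subsequences that diverge almost surely on $\Omega_t$, we obtain $r^n_t\to1/p^*_t$ on $\Omega_t$ for almost every $t$.

\emph{Step 2}: We show that $G^n:=V^n_T/V^n_t\to\widehat G$ on $\Omega_t^c$. It suffices to work on the $\F_t$-measurable sets $\{E_t(\widehat G^{1-p})\le k\}$. The decreasing functions $g_n(y)=y^{-p}h_n(V^n_ty)$ converge locally uniformly to $y^{-p}$. Put
$$\Phi_n=(G^n-\widehat G)\big(g_n(G^n)-\widehat G^{-p}\big).$$
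Since $g_n(G^n)=(V^n_t)^pZ^n_T$, we have $E_t(g_n(G^n)(G^n-\widehat G))\ge0$. Together with \eqref{e:kmk}, this gives $E_t(\Phi_n)\ge0$.

If $G^n\le\widehat G$, then $\Phi_n\le\widehat G^{1-p}$. If $G^n>\widehat G$ and $\Phi_n>0$, then $h_n\le C$ implies $G^n\le C^{1/p}\widehat G$, and so $\Phi_n\le C(G^n)^{1-p}\le C^{1/p}\widehat G^{1-p}$. Thus $\Phi_n^+$ has an integrable majorant. Moreover, $\Phi_n$ can only be positive if $G^n$ lies between $\widehat G$ and $g_n^{-1}(\widehat G^{-p})$, and the latter converges to $\widehat G$. Hence $\Phi_n^+\to0$, and this convergence holds in $L^1$. Since $E_t|\Phi_n|\le2E_t(\Phi_n^+)$, it follows that $\Phi_n\to0$.

Let $\epsilon\in(0,1)$. With probability tending to one, $g_n((1+\epsilon)\widehat G)$ is at most $(1+\epsilon/2)^{-p}\widehat G^{-p}$ and $g_n((1-\epsilon)\widehat G)$ is at least $(1-\epsilon/2)^{-p}\widehat G^{-p}$. In this case $|G^n-\widehat G|\ge\epsilon\widehat G$ implies $\Phi_n\le-c_\epsilon\widehat G^{1-p}$ for a constant $c_\epsilon>0$. Therefore $G^n\to\widehat G$.

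\emph{Step 3}: Let $H_n=\int_t^T|\eta^n_s-\lambda_s/p|^2ds$. By Girsanov's theorem, $G^n/\widehat G$ is the terminal value of the stochastic exponential of a continuous $P^{(1/p)}$-local martingale with quadratic variation $H_n$. Consequently,
$$E_{P^{(1/p)}}\Big(\big(G^n/\widehat G\big)^{1/2}e^{H_n/8}\,\Big|\,\F_t\Big)\le1.$$
By Step 2, this implies $\limsup_nE_{P^{(1/p)}}((e^{H_n/8}\wedge2)1_{\Omega_t^c})\le P^{(1/p)}(\Omega_t^c)$. Hence $H_n\to0$ on $\Omega_t^c$.

\emph{Step 4}: The sets $\Omega_t$ decrease with $t$ up to null sets. Let $\tau$ be the infimum of all rational $t$ with $\omega\notin\Omega_t$, capped at $T$. Then $\{t<\tau\}\subset\Omega_t\subset\{t\le\tau\}$ a.s.\ for each $t$. We have to show that
$$\int_0^T\Big(r^n_s-\frac1{p\vee p^*_s}\Big)^2d\Lambda_s\to0.$$
The integrand is uniformly bounded. The integral over $[0,\tau]$ tends to zero by Step 1 and dominated convergence for the finite measure $(1+\Lambda_T)^{-1}d\Lambda_s\,dP$. Fix a finite deterministic grid, and let $\tau'$ be the first grid point after $\tau$, or $T$ if there is none. The integral over $[\tau',T]$ tends to zero by Step 3. The remaining part is at most a constant multiple of $\Lambda_{\tau'}-\Lambda_\tau$, which vanishes with the mesh. This proves the convergence of the exposures, which implies that of the wealth processes. \ep

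\begin{bemm}
\begin{enumerate}
\item As long as the value is infinite, \eqref{e:limit} prescribes $1+2\theta_t$ times the growth-optimal portfolio, regardless of $p$. The strategy of \cite{kmk} takes over once the value has become finite.
\item The bound $U_n'\le Cx^{-p}$ was only used in Step 2, i.e.\ where the value is finite.
\item Theorem \ref{t:power} describes what the approximating investors do with probability close to one. It does not assert that \eqref{e:limit} nearly attains their maximal expected utilities, which can be dominated by rare events.
\end{enumerate}
\end{bemm}

The tail condition in Theorem \ref{t:freeze} cannot be weakened. At time $0$, a single bounded utility function suffices to detect it.

\begin{satz}\label{t:sharp}
Suppose Assumption \ref{a:ind} holds and $\theta_0<\infty$. Let $0<p<p^*_0$ and $U'(x)=x^{-p}(1+x)^{p-2}$, so that $U\in\U$ for $c_1=p$ and $c_2=2$. Then $L_0\to\infty$ as $v\downarrow0$. Moreover,
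$$\lim_{v\downarrow0}\frac{-vw''(v)}{w'(v)}=p^*_0$$
holds if and only if $\mu_0$ has a regular tail.
\end{satz}

\bpf We omit the subscript $0$ in $\mu_0,\theta_0,p^*_0$. Let $v_n\downarrow0$. The processes $L$ and $r$ do not change if we replace $U$ and $v_n$ by $U_n(x)=v_n^{p-1}U(v_nx)$ and initial wealth $1$. Since $U_n'(x)\to x^{-p}$ and $\alpha(p)>\theta$, Step 1 of the previous proof shows $L_0\to\infty$. If the tail is regular, the asserted limit follows from Theorem \ref{t:freeze} and Proposition \ref{p:R}.

Conversely, suppose the limit relation holds, and put $z=\log(1/v)$. Then $w'(v)=\exp(p^*z+o(z))$. For $q\in[p,2)$ we have $x^qU'(x)\le1$, and hence $G^qm(G)\le v^{-q}/w'(v)$. Since $f_q\le\alpha(q)$, \eqref{e:B} yields
\begin{equation}\label{e:nec}
Q(\Lambda_T\in J)^2\le e^{(q-p^*)z+o(z)}\int_Je^{\alpha(q)x}\mu(dx)
\end{equation}
for all intervals $J$. Let $\kappa=2(p^*)^2$, so that $\alpha(p^*+h)=\theta-h/\kappa+O(h^2)$. Fix $\epsilon\in(0,1)$ and consider, for small $h>0$, the two cases
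$$J=((1+\epsilon)\kappa z,\infty),\ q=p^*+h\qquad\mbox{and}\qquad J=[0,(1-\epsilon)\kappa z),\ q=p^*-h.$$
As $\int e^{sx}\mu(dx)<\infty$ for all $s<\theta$, the integral in \eqref{e:nec} is at most
$$\exp\big((\alpha(q)-\theta)(1\pm\epsilon)\kappa z+o(z)\big),$$
with the upper sign in the first case and the lower sign in the second. In both cases, the right-hand side of \eqref{e:nec} is therefore at most $\exp((-\epsilon h+O(h^2))z+o(z))$. This tends to zero if $h$ is small.

Consequently, $Q(\Lambda_T\in J)\to1$ for $J=[(1-\epsilon)\kappa z,(1+\epsilon)\kappa z]$. Inserting this interval and $q=p^*$ in \eqref{e:nec}, we find $\mu(J)\ge\exp(-\theta(1+\epsilon)\kappa z+o(z))$. In other words,
$$\liminf_{k\to\infty}\frac1k\log\mu\Big(\Big[k,\frac{1+\epsilon}{1-\epsilon}k\Big]\Big)\ge-\theta\,\frac{1+\epsilon}{1-\epsilon}.$$
The left-hand side increases with $\epsilon$, and the right-hand side tends to $-\theta$ as $\epsilon\downarrow0$. Hence the tail is regular. \ep

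With correlated factors, the investor can use the assets to bet on the rare scenarios that cause the explosion. In the limit she stakes her entire wealth on them. No tail condition is needed for this.

\begin{satz}\label{t:ruin}
Suppose Assumption \ref{a:cor} holds. Let $v>0$ and $U_n\in\U$ be such that $L^n_0\to\infty$. Then $V^n_T\to0$ in probability. In particular, this is the case if $U_n'(x)\to x^{-p}$ for all $x>0$, where $p\in(0,1)$ and the maximal expected utility for $x^{1-p}/(1-p)$ is infinite.
\end{satz}

\bpf \emph{Step 1}: The deflator $Z^n$ is a positive local martingale in the filtration of $(B,W^0)$. Hence $Z^n=Z^n_0\E(\zeta^n\mal B+\bar\zeta^n\mal W^0)$ for predictable $\zeta^n,\bar\zeta^n$. By \eqref{e:defl} and Proposition \ref{p:R},
$$\rho\zeta^n+\bar\rho\bar\zeta^n=-\lambda,\qquad\bar\zeta^n=-R^n\bar\rho^\top\eta^n.$$
Since $|\rho x|\ge c|x|$, there is a constant $C$ such that
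\begin{equation}\label{e:zeta}
|\zeta^n|^2+|\bar\zeta^n|^2\le C\big(|\lambda|^2+|\eta^n|^2\big).
\end{equation}

\emph{Step 2}: Fix $\epsilon\in(0,1)$ and put $H_n=\int_0^T|\eta^n_s|^2ds$. From $\eta^\top\lambda\le|\eta|^2/8+2|\lambda|^2$ we get
$$\log(V^n_T/v)\le2\log\E(\tfrac12\eta^n\mal W)_T+2\Lambda_T-H_n/8.$$
The stochastic exponential has expectation at most $1$. Therefore
$$\lim_{k\to\infty}\sup_nP(V^n_T\ge\epsilon v,\ H_n+\Lambda_T>k)=0.$$
On $\{H_n+\Lambda_T\le k\}$, the quadratic variation of $\log Z^n$ is at most $Ck$ by \eqref{e:zeta}. Stopping at this level and using Chebyshev's inequality, we obtain
$$\lim_{x\to\infty}\sup_nP\big(\log(Z^n_T/Z^n_0)\le-x,\ H_n+\Lambda_T\le k\big)=0.$$
On $\{V^n_T\ge\epsilon v\}$, however, $Z^n_T/Z^n_0\le\epsilon^{-c_2}/L^n_0\to0$. The two displays together show $P(V^n_T\ge\epsilon v)\to0$.

\emph{Step 3}: For the last assertion, suppose that $L^n_0$ is bounded along a subsequence. Then so is $Z^n_0$. Since $E(U_n'(V^n_T))\le Z^n_0$, and since $V^n_T$ has expectation at most $v$ under an equivalent local martingale measure, $\log V^n_T$ is bounded in probability along this subsequence. Thus $h_n(V^n_T)\to1$ in probability. Inequality \eqref{e:holder} does not rely on Assumption \ref{a:ind}. Combined with Fatou's lemma, it shows that $E((G')^{1-p})$ is bounded over all growth factors $G'$ on $[0,T]$. Any nonnegative wealth process $V$ is dominated by the strictly positive one $V+v$, so the maximal expected utility is finite. This is a contradiction. \ep

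\section{Examples}\label{s:ex}

In this section $d=1$ and $p\in(0,1)$. A possible approximating sequence is given by $U_n'(x)=x^{-p}(1+x/n)^{p-2}$. These utility functions are bounded, and their relative risk aversions lie in $[p,2]$.

\subsection*{Barndorff-Nielsen and Shephard (2001)}
As in \cite{bns.01}, let
$$dX_t=(\kappa+\delta y_{t-})dt+\sqrt{y_{t-}}\,dW_t,\qquad dy_t=-\beta y_tdt+dJ_t,$$
where $\delta\ne0$, $\beta,y_0>0$, and $J$ is a subordinator that generates $\mathbf H$ and is independent of $W$. Suppose that its L\'evy measure satisfies $z^{-1}\log K^J((z,\infty))\to-\gamma$ for some $\gamma\in(0,\infty)$. Put $e(s)=(1-e^{-\beta s})/\beta$. Since $y\ge y_0e^{-\beta T}$, the variable $\Lambda_T-\Lambda_t$ differs by a bounded amount from
$$\delta^2e(T-t)y_t+\delta^2\int_t^Te(T-s)dJ_s.$$
Its conditional exponential moments are finite for all orders below $\gamma/(\delta^2e(T-t))$. On the other hand, considering one large jump in $(t,t+h]$ gives
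$$\liminf_{k\to\infty}\frac1k\log\mu_t((k,\infty))\ge-\frac{\gamma}{\delta^2e(T-t-h)},\qquad 0<h<T-t.$$
For $t<T$, the tail is therefore regular with $\theta_t=\gamma/(\delta^2e(T-t))$. By Theorem \ref{t:power}, the limiting fraction is
$$\pi_t=\Big(\frac\kappa{y_{t-}}+\delta\Big)\min\Big\{\frac1p,\ 1+\frac{2\gamma\beta}{\delta^2(1-e^{-\beta(T-t)})}\Big\}.$$

The sudden explosion in \cite[Example 4.5]{kmk} corresponds to $\kappa=0$ and $\gamma=\delta^2(1-p)/(4p\beta)$. In this case,
$$\pi_t=\delta\min\Big\{\frac1p,\ 1+\frac{1-p}{2p(1-e^{-\beta(T-t)})}\Big\}.$$
This equals $\delta/p$ as long as the remaining time is at most the explosion time $\log(2)/\beta$. For longer horizons it moves towards the midpoint of $\delta/p$ and the growth-optimal fraction $\delta$. Where the value jumps to infinity, the selected strategy is thus continuous in the horizon and has a kink.

\subsection*{Gaussian Sharpe ratios}
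Let $\mathbf H$ be generated by a Brownian motion $B$ independent of $W$, and let
\begin{equation}\label{e:volterra}
Y_s=\bar Y(s)+\int_0^sg(s,u)dB_u
\end{equation}
have continuous paths, where $\bar Y$ and $g$ are deterministic. Take $\lambda=Y$. Given $\HH_t$, this is a Gaussian element of $L^2([t,T])$. Suppose that the largest eigenvalue $\nu_t$ of its covariance operator is positive for $t<T$. Expanding in eigenfunctions shows $\theta_t=1/(2\nu_t)$. It also shows that $\Lambda_T-\Lambda_t$ dominates the square of a conditionally normal variable with variance $\nu_t$. Hence the tail is regular, and
$$\pi_t=\frac{\lambda_t}{\sigma_t}\min\Big\{\frac1p,\ 1+\frac1{\nu_t}\Big\}.$$
This covers the model of Kim and Omberg \cite{kim.omberg.96} without correlation, as well as fractional versions of it.

Now suppose that $B$ and $W$ have a constant nonzero correlation in the Kim--Omberg model. Then $\E(-\lambda\mal W)$ is a martingale by Novikov's condition on short intervals, so Assumption \ref{a:cor} holds. Whenever nirvana occurs, the optimal terminal wealths tend to zero by Theorem \ref{t:ruin}. The same argument applies to the correlated Heston model with a Sharpe ratio proportional to the volatility.

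\subsection*{Lognormal Sharpe ratios}
Let $B$ be independent of $W$ again, and take $\lambda=e^Y$ with $Y$ as in \eqref{e:volterra} and $g>0$. This includes exponential Ornstein--Uhlenbeck and rough lognormal volatility if the Sharpe ratio is proportional to the volatility.

Fix $t<T$ and put $\xi=(B_T-B_t)/\sqrt{T-t}$. On $[t,T]$ we have $Y_s=\xi\varphi(s)+Y'_s$, where $\varphi(s)=\mathrm{Cov}(Y_s,\xi)$ is continuous and positive for $s>t$, and $\xi$ is independent of $(\HH_t,Y')$. For almost every $\omega$, the event $\{\sup|Y'|\le C\}$ has positive probability given $\HH_t$ if $C$ is large. On this event, the map
$$x\mapsto\log\int_t^Te^{2x\varphi(s)+2Y'_s}ds$$
is increasing, Lipschitz continuous, bounded at $0$ and of at least linear growth, all with constants that do not depend on $Y'$. For large $k$, the values of $\xi$ with $\Lambda_T-\Lambda_t\in[k,(1+\epsilon)k]$ therefore include an interval of fixed length in $[0,O(\log k)]$. It follows that
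$$\mu_t\big([k,(1+\epsilon)k]\big)\ge\exp\big(-O(\log^2k)\big).$$
Thus $\theta_t=0$ and the tail is regular. The value is infinite for every $p<1$ and every horizon, and Theorem \ref{t:power} always selects the growth-optimal fraction $\pi=\lambda/\sigma$.

\appendix
\section{Appendix}

Here we prove Proposition \ref{p:R}. Fix $U\in\U$, $v>0$ and the corresponding optimal pair $(V,Z)$ with exposure $\eta$. By \eqref{e:defl} and Girsanov's theorem, $W^Q=W-\int_0^\cdot(\eta_s-\lambda_s)ds$ is a $Q$-Brownian motion.

The following construction is taken from \cite{kramkov.sirbu.06}. Among all square-integrable $Q$-martingales of the form $1+\varphi\mal W^Q$, let $M$ minimize $E_Q(R_U(V_T)M_T^2)$. The minimizer exists because this functional is the square of an equivalent Hilbert norm on $L^2(Q)$. Let $N$ be the $Q$-martingale with $N_T=R_U(V_T)M_T$. By the first-order condition, $N_T$ is orthogonal to all square-integrable integrals of $W^Q$. Hence $[N,W]=0$, and $MN$ is a $Q$-martingale. The next lemma is essentially contained in \cite{kramkov.sirbu.06} as well, and we include its short proof.

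\begin{lemma}\label{l:MN}
The process $M$ is strictly positive. The ratio $R=N/M$ takes values in $[c_1,c_2]$, and $r=1/R$ satisfies \eqref{e:back}.
\end{lemma}

\bpf For any stopping time $\tau\le T$ we have $M_\tau N_\tau=E_Q(R_U(V_T)M_T^2|\F_\tau)$. Therefore
$$M_\tau^2\le E_Q(M_T^2|\F_\tau)\le M_\tau N_\tau/c_1,\qquad N_\tau^2\le E_Q(N_T^2|\F_\tau)\le c_2M_\tau N_\tau.$$
This implies $M_\tau N_\tau\ge0$, $c_1|M_\tau|\le|N_\tau|\le c_2|M_\tau|$ and
\begin{equation}\label{e:RH}
E_Q(M_T^2|\F_\tau)\le\frac{c_2}{c_1}M_\tau^2,\qquad E_Q(N_T^2|\F_\tau)\le\frac{c_2}{c_1}N_\tau^2.
\end{equation}
Let $F$ be the event that the continuous process $M$ hits zero. By \eqref{e:RH}, $M_T=0$ on $F$. Let $\tau_n=\inf\{s:M_s\le1/n\}\wedge T$. Since $M_{\tau_n}>0$, the Cauchy--Schwarz inequality and \eqref{e:RH} give $Q(F^c|\F_{\tau_n})\ge c_1/c_2$. As $F$ belongs to $\bigvee_n\F_{\tau_n}$, martingale convergence yields $1_{F^c}\ge c_1/c_2$. Thus $Q(F)=0$, and the bounds on $R$ follow. Finally, $(r-\kappa)N=M-\kappa N$ is a $Q$-martingale. Hence
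$$(r_t-\kappa)^2N_t^2\le E_Q\big((r_\tau-\kappa)^2\,\big|\,\F_t\big)E_Q(N_\tau^2|\F_t),$$
and \eqref{e:RH} gives \eqref{e:back}. \ep

Next we show that $R$ measures how marginal utility reacts to a change in wealth. At time $0$ this is \cite[Theorem 1]{kramkov.sirbu.06}. We need a version that is uniform in time.

\begin{lemma}\label{l:comp}
For each $\epsilon\in(0,1)$ there are $\delta>0$ and an event $F_\epsilon$ with $P(F_\epsilon)\ge1-\epsilon$ such that the following holds. For any $t\in[0,T]$ and any optimal pair $(V',Z')$ on $[t,T]$, the ratios $a=V'/V$ and $b=Z'/Z$ satisfy
$$|\log b_t+R_t\log a_t|\le\epsilon|\log a_t|\qquad\mbox{a.s.\ on }F_\epsilon\cap\{|\log a_t|\le\delta\}.$$
\end{lemma}

\bpf We write $\bar E=E_Q(\,\cdot\,|\F_t)$. The letter $C$ denotes constants that only depend on $c_1,c_2$.

\emph{Step 1}: On $[t,T]$, the processes $a$ and $b$ are $Q$-supermartingales and $ab$ is a $Q$-martingale. Moreover, $a-a_t$ is a stochastic integral of $W^Q$, and $[b,W]$ is constant by \eqref{e:defl}. Since $b_T=U'(a_TV_T)/U'(V_T)$ lies between $a_T^{-c_1}$ and $a_T^{-c_2}$, we have $\Delta:=(a_T-1)(1-b_T)\ge0$. With $d_a=a_t-\bar E(a_T)\ge0$ and $d_b=b_t-\bar E(b_T)\ge0$, expanding the product gives
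\begin{equation}\label{e:energy}
\bar E(\Delta)+d_a+d_b=(a_t-1)(1-b_t).
\end{equation}
Note that $((1-b_T)^+)^2\le c_2\Delta$. On $\{b_t<1\}$, Jensen's inequality therefore yields
$$(1-b_t)^2\le\big(\bar E((1-b_T)^+)\big)^2\le c_2(a_t-1)(1-b_t),$$
i.e.\ $1-b_t\le c_2(a_t-1)$. Interchanging the two pairs, we get $1-1/b_t\le c_2(1/a_t-1)$ on $\{b_t>1\}$. Hence
\begin{equation}\label{e:lip}
|b_t-1|\le C|a_t-1|,\qquad\bar E(\Delta)+d_a+d_b\le C(a_t-1)^2,
\end{equation}
provided that $|a_t-1|$ is below a threshold that only depends on $c_2$. We assume this from now on.

\emph{Step 2}: We approximate $M$ and $N$ in $L^2(Q)$ by bounded martingales $\bar M$ and $\bar N$, such that $\bar M-1$ is an integral of $W^Q$ and $[\bar N,W]=0$. For $\bar M$, stop $M$ at a high level. For $\bar N$, truncate $N_T$ and subtract from the associated martingale its orthogonal projection on the integrals of $W^Q$. This projection is continuous and small in $L^2(Q)$. Stop the difference when the modulus of the projection reaches a high level.

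Let $k$ be a bound for $|\bar M|$ and $|\bar N|$. The products $b(k\pm\bar M)$ and $a(k\pm\bar N)$ are nonnegative local supermartingales, because their factors have zero covariation. Hence they are supermartingales, and
$$|\bar E(b_T\bar M_T)-b_t\bar M_t|\le kd_b,\qquad|\bar E(a_T\bar N_T)-a_t\bar N_t|\le kd_a.$$
The process $\Psi=(b-1)\bar M+(a-1)\bar N$ consequently satisfies
\begin{equation}\label{e:Psi}
|\Psi_t|\le\bar E|\Psi_T|+k(d_a+d_b).
\end{equation}

\emph{Step 3}: For $h\in(0,1/2]$ put
$$\Xi=|\bar N_T-R_U(V_T)\bar M_T|+k\sup_{0<|y-1|\le h}\Big|\frac{U'(yV_T)/U'(V_T)-1}{y-1}+R_U(V_T)\Big|.$$
The supremum is bounded by $C$ and tends to zero as $h\downarrow0$. On $\{|a_T-1|\le h\}$ we have $|\Psi_T|\le|a_T-1|\Xi\le C\sqrt\Delta\,\Xi$. On the complement, both $|a_T-1|$ and $|b_T-1|$ are bounded away from zero. There $|\Psi_T|\le C_{k,h}\Delta$, with a constant that also depends on $k$ and $h$. Combining \eqref{e:lip}, \eqref{e:Psi} and the Cauchy--Schwarz inequality, and enlarging the constants, we obtain
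$$|(b_t-1)M_t+(a_t-1)N_t|\le C_{k,h}(a_t-1)^2+C\Gamma|a_t-1|,$$
where
$$\Gamma=\sup_{s\le T}\Big(E_Q(\Xi^2|\F_s)^{1/2}+|\bar M_s-M_s|+|\bar N_s-N_s|\Big).$$
This variable depends neither on $t$ nor on $(V',Z')$. Recall that $N_T=R_U(V_T)M_T$. By Doob's maximal inequality, $\Gamma$ can be made arbitrarily small in probability by choosing first $\bar M,\bar N$ and then $h$. Since $\min_sM_s>0$, we can thus find $c_\epsilon>0$ and an event $F_\epsilon$ of probability at least $1-\epsilon$ on which $\min_sM_s\ge c_\epsilon$ and $C\Gamma\le c_\epsilon\epsilon/2$. Now divide by $M_t$. By \eqref{e:lip}, passing to logarithms only adds errors of order $(a_t-1)^2$. The assertion follows for small $\delta$. \ep

\noindent{\sc Proof of Proposition \ref{p:R}.}\ Let $R$ be as in Lemma \ref{l:MN}, which proves Statement 2. Statement 1 follows from Lemma \ref{l:comp}, applied at $t=0$ to the optimal pairs for other initial endowments. It remains to prove Statement 3.

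\emph{Step 1}: For $t\in(0,T]$ and $x>0$, there is an optimal pair $(V',Z')$ on $[t,T]$ such that $V'_t=x$ and $Z'_t$ is $\HH_t$-measurable. To see this, consider the returns $1_{(t,T]}\mal X$ in the smaller filtration
$$\HH_s\vee\sigma(W^0_u-W^0_t:t\le u\le s\vee t),\qquad s\in[0,T],$$
which equals $\HH_t$ at time $t$. This market admits an equivalent local martingale measure and has a finite value. Hence \cite[Theorem 2.2]{kramkov.schachermayer.99} provides an optimal pair relative to the smaller filtration. On $[t,T]$, the filtration $\mathbf F$ is obtained by adding the independent $\sigma$-field $\sigma(W^0_u:u\le t)$. This preserves martingales, supermartingales and \eqref{e:defl}, so the pair is also optimal relative to $\mathbf F$. We write $\phi_t(x)=Z'_t$.

\emph{Step 2}: Let $t_i=iT/n$, and let $\Delta_i$ denote the increment over $[t_i,t_{i+1}]$. Choose $\F_{t_i}$-measurable variables $x_i$ with positive rational values such that $e_i=\log(V_{t_i}/x_i)$ satisfies $|e_i|\le1/n$. Then
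$$g_i=\log\phi_{t_{i+1}}(x_i)-\log Z_{t_i}$$
is $\G_{t_i}$-measurable. Fix $\epsilon\in(0,1)$, and apply Lemma \ref{l:comp} at the times $t_{i+1}$ to the countably many pairs from Step 1 with rational $x$. Since $V$ is continuous, we obtain a.s.\ on $F_\epsilon$, for all sufficiently large $n$ and all $i$,
\begin{equation}\label{e:incr}
\Delta_i\log Z=g_i-(R_{t_{i+1}}+\epsilon_i)(\Delta_i\log V+e_i),\qquad|\epsilon_i|\le\epsilon.
\end{equation}
The discrete quadratic variations of $\log Z$ and $\log V$ are bounded in probability. Since $\epsilon$ is arbitrary, \eqref{e:incr} shows that $n^{-1}\sum_ig_i^2\to0$ in probability. Now $W^0$ is a $\mathbf G$-Brownian motion, and each component of $\sum_ig_i\Delta_iW^0$ is a stochastic integral with quadratic variation $Tn^{-1}\sum_ig_i^2$. Hence $\sum_ig_i\Delta_iW^0\to0$ in probability.

\emph{Step 3}: Multiply \eqref{e:incr} by $\Delta_iW^0$ and sum over $i$. The left-hand side converges to $[\log Z,W^0]_T$, and the terms involving $e_i$ vanish in the limit. The paths of $R$ are uniform limits of step functions, and the discrete covariations of $\log V$ and $W^0$ converge uniformly in probability to a continuous process. Therefore
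$$\sum_iR_{t_{i+1}}\,\Delta_i\log V\,\Delta_iW^0\to\int_0^TR_s\,d[\log V,W^0]_s.$$
Bounding the terms with $\epsilon_i$ by the Cauchy--Schwarz inequality, we conclude that
$$\Big|[\log Z,W^0]_T+\int_0^TR_s\,d[\log V,W^0]_s\Big|\le\epsilon\big(T\,d\,[\log V,\log V]_T\big)^{1/2}\qquad\mbox{a.s.\ on }F_\epsilon,$$
where the factor $d$ on the right is the dimension. Letting $\epsilon\downarrow0$ gives the asserted identity at time $T$. The same argument with partitions of $[0,s]$ gives it at any $s\le T$. \ep

\end{document}
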